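\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Optimal Refinements of the Weighted Bootstrap for Quadratic Forms of Sample Averages in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized correction of the Rademacher bootstrap test based on $\|n^{-1/2}\sum_{i=1}^n Z_i\|^2$. For independent, mean zero vectors with $p>2$ moments, its size error is at most a constant times the \emph{square} of the largest Lyapunov ratio of the one-dimensional projections. The constant depends only on $p$, the level and a smoothing parameter. For i.i.d.\ data whose projections have bounded standardized $p$-th moments, and fixed smoothing, the error is therefore $O(n^{-(p-2)})$ in every dimension, with no condition on the covariance matrix and no Cram\'er condition. For i.i.d.\ data with any mean, the corrected and ordinary tests agree asymptotically as the smoothing parameter and the Lyapunov ratio tend to zero. A matching lower bound holds, already in dimension one, for all tests whose Gaussian local power has curvature bounded away from zero at the null. We apply the results to models with many moment conditions.
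\end{abstract}

\section{Introduction}

The bootstrap of \cite{Efron} and its weighted, or ``wild'', versions (\cite{Wu}, \cite{Mammen}) serve two purposes. They supply critical values when the limiting distribution is unknown, and they can make the size of a test more accurate. This paper concerns the second purpose, for the quadratic form and its bootstrap analog
\begin{align}\label{eq:Q}
Q=\Big\|\frac1{\sqrt n}\sum_{i=1}^nZ_i\Big\|^2,\qquad Q^*=\Big\|\frac1{\sqrt n}\sum_{i=1}^n\omega_iZ_i\Big\|^2 .
\end{align}
Here $Z_1,\dots,Z_n$ are independent vectors in $\R^d$, the $\omega_i$ are bootstrap weights, and the null hypothesis is that the $Z_i$ have mean zero.

Statistics of this form include the GMM criterion with an arbitrary weighting matrix. \cite{Pouzo} proves that the law of $Q^*$ consistently estimates that of $Q$ when $d$ grows more slowly than $n^{1/4}$. He suggests that weights which match higher moments should give better approximations, and leaves the question of refinements open. We ask how accurate the size of such a test can be made while keeping essentially the same power.

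The answer depends on one quantity, the Lyapunov ratio
\begin{align}\label{eq:L}
L_p=\sup_u\frac{\sum_{i}E|u^TZ_i|^p}{\big(\sum_{i}E|u^TZ_i|^2\big)^{p/2}},\qquad p>2 .
\end{align}
We define a randomized test $\phi$, which depends on the level $\alpha$ and a smoothing parameter $b$ but not on $p$, and prove three results.
\begin{enumerate}
\item For independent, mean zero data, $|E\phi-\alpha|\le C(\alpha,b,p)\,L_p^2$ for all $n\ge4$, all $d$ and all $p>2$ (Theorem \ref{thm:size}).
\item For i.i.d.\ data with any mean, $\phi$ and the ordinary Rademacher bootstrap test reach the same decision with probability approaching one as $b$ and $L_p$ tend to zero (Theorem \ref{thm:power}).
\item The order $L_p^2$ cannot be improved, even for $d=1$, by any test whose Gaussian local power function has curvature bounded away from zero at the null (Theorem \ref{thm:lower}). This covers every test with nearly the local power of the bootstrap test.
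\end{enumerate}
For i.i.d.\ data whose projections have bounded standardized $p$-th moments, the optimal size error is thus $n^{-(p-2)}$. It is $n^{-2}$ with four moments and $n^{-6}$ with eight, whatever the dimension and the covariance matrix, and also for discrete data. These are statements about rates. Our constants are large, and we make no claim about performance at a given sample size.

The proof uses neither a Gaussian approximation nor an Edgeworth expansion. We interpolate between the sample and the bootstrap through biased signs, which writes a smoothed bootstrap test exactly as $\alpha$ plus a sum over pairs of observations. Each term is odd in both members of its pair. Once a term is linearized in \emph{either} member, its expectation is exactly zero. The total change caused by linearization is small unless some pair of observations interacts strongly, and the cost of that event is of order $L_p^2$.

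Several papers have improved the first-order theory for (\ref{eq:Q}). \cite{XZW} give an invariance principle for general covariance matrices, and \cite{WangXu} establish the asymptotic level of a related sign-change test under arbitrary covariances. \cite{SZ}, \cite{Zhilova} and \cite{FK} bound the Kolmogorov distance to the bootstrap distribution. The last of these papers reaches $d=o(n)$ for isotropic sub-Gaussian data. These bounds decay no faster than $n^{-1/2}$. \cite{BG} obtain the rate $n^{-1}$ for the Gaussian approximation with known covariance, and \cite{Koike} studies second-order accuracy of the bootstrap for maxima in high dimension.

In fixed dimension, refinements of the wild bootstrap are limited by the impossibility of matching the third and fourth moments together; see \cite{DF} and \cite{DMN}. Higher orders can be reached by iterating the bootstrap (\cite{Beran}, \cite{HM}), under smoothness conditions such as Cram\'er's. That theory rests on Edgeworth expansions, whose remainder under $p$ moments is of order $n^{-(p-2)/2}$, the square root of our rate. The closest work on optimal uniform accuracy is \cite{HJ}, for a scalar mean. To our knowledge, no size error of smaller order than $n^{-1}$ has been obtained for (\ref{eq:Q}) in increasing dimension without symmetry or parametric assumptions.

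Three ingredients come from elsewhere. \cite{Hoeffding77} showed that the symmetric unbiased estimators of zero under a moment restriction are sums of terms linear in one observation. Interpolation by biased signs is standard in the analysis of Boolean functions (\cite{ODonnell}). Our treatment of self-normalized sums uses symmetrization in the manner of \cite{Panchenko}.

\medskip
\textbf{Organization of the Paper.} Section \ref{sec:prelim} states the assumption and defines the test. Section \ref{sec:main} contains the main results, and Section \ref{sec:appl} applies them to moment condition models. Section \ref{sec:proof} proves the size bound. Section \ref{sec:disc} discusses its limits. The remaining proofs are in the appendix.

\medskip
\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. We write $x\wedge y$ for the minimum, $x_+$ for the positive part, and $[x]_b$ for the point of $[-b,b]$ nearest to $x$. We set $0/0=0$. A test is a function of the data with values in $[0,1]$, interpreted as the probability of rejection. $C$ denotes a universal constant and $C_\alpha$ a constant that depends only on $\alpha$. Their values may change between occurrences.

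\section{Preliminaries}\label{sec:prelim}

Let $n\ge4$ and $d\ge1$, and put $\Omega=\sum_{i=1}^nE[Z_iZ_i^T]$. The null hypothesis $H_0$ is that $EZ_i=0$ for every $i$.

\begin{assumption}\label{ass}
$Z_1,\dots,Z_n$ are independent, $E\|Z_i\|^p<\infty$ for some $p>2$ and all $i$, and $\Omega\ne0$.
\end{assumption}

\subsection{Discussion of Assumption \ref{ass}}

The assumption only makes $L_p$ finite. The observations may have different distributions, and $\Omega$ may be singular. By Jensen's inequality, $L_p\ge n^{1-p/2}$. For i.i.d.\ data,
\begin{align*}
L_p=\kappa_p^p\,n^{1-p/2},\qquad \kappa_p=\sup_u\frac{(E|u^TZ_1|^p)^{1/p}}{(E|u^TZ_1|^2)^{1/2}} .
\end{align*}
The constant $\kappa_p$ is bounded independently of $d$ for log-concave laws, and for linear images of vectors with independent standardized coordinates and bounded $p$-th moments.

A linear transformation of the data cannot increase $L_p$. The ratio also controls quadratic functions.

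\begin{lemma}\label{lem:quad}
For every positive semidefinite $B$, $\ \sum_iE(Z_i^TBZ_i)^{p/2}\le L_p\,\{\tr(B\Omega)\}^{p/2}$.
\end{lemma}
\begin{proof}
Write $B=\sum_ku_ku_k^T$. Minkowski's inequality in $L^{p/2}$, for the sum of the laws of the $Z_i$, bounds the power $2/p$ of the left side by $\sum_kL_p^{2/p}u_k^T\Omega u_k$.
\end{proof}

\subsection{The Bootstrap Weights}

All weights are signs, drawn independently of the data. Under $E^*$ they are independent and fair (Rademacher). Under $E^\circ$ we first draw $\rho$ from the density $2(1-\rho)$ on $[0,1]$, and then draw independent signs with mean $\rho$.

The ordinary bootstrap test $\phi^B$ rejects when $Q$ exceeds the $(1-\alpha)$-quantile of $Q^*$ under $E^*$. Put
\begin{align*}
h_{ij}=Z_i^TZ_j,\qquad U=\sum_{i<j}h_{ij},\qquad U^*=\sum_{i<j}\omega_i\omega_jh_{ij},\qquad \sigma^2=\sum_{i<j}h_{ij}^2 .
\end{align*}
The diagonal terms of $Q$ and $Q^*$ coincide, so $\phi^B$ equivalently compares $U$ with the quantile of $U^*$. Note that $E^*(U^*)^2=\sigma^2$.

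\subsection{The Corrected Test}

Fix $\alpha\in(0,1)$ and $0<b\le(\alpha\wedge(1-\alpha))/2$. Let
\begin{align*}
\Psi(x)=b+(1-2b)\Big(\frac12+\frac1\pi\arctan\frac xb\Big),
\end{align*}
a smooth approximation of $1\{x>0\}$ with values in $(b,1-b)$. The \emph{smoothed} bootstrap test is
\begin{align}\label{eq:smooth}
\phi^S=\Psi(U/\sigma-c),\quad\text{where $c$ solves}\quad E^*\Psi(U^*/\sigma-c)=\alpha .
\end{align}

For $i<j$, give observations $i$ and $j$ real weights $v$ and $w$, and average over biased signs for the others:
\begin{align*}
f_{ij}(v,w)=E^\circ\,\phi^S(\omega_1Z_1,\dots,vZ_i,\dots,wZ_j,\dots,\omega_nZ_n).
\end{align*}
Here $\sigma$ and $c$ are recomputed from the weighted sample. Let $\sigma_{ij}$ be the value of $\sigma$ with observations $i$ and $j$ deleted. If $\sigma_{ij}>0$, then $f_{ij}$ is smooth by the implicit function theorem.

For a function $g$ of one variable define
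\begin{align*}
\cD g=\frac{g(1)-g(-1)}2,\qquad \cL g=g'(0),\qquad \cR g=\cD g-\cL g .
\end{align*}
A subscript indicates the variable on which an operator acts. Let $R_{ij}=\cR_v\cR_wf_{ij}$ if $\sigma_{ij}>0$, and $R_{ij}=0$ otherwise. The \emph{corrected} test is
\begin{align}\label{eq:test}
\phi=\phi^S-[R]_b,\qquad R=\sum_{i<j}R_{ij}.
\end{align}
It takes values in $[0,1]$, and $|\phi-\phi^S|\le b$ for every sample. It is unchanged if the data are permuted, rotated or multiplied by a positive constant.

\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:size}
Suppose Assumption \ref{ass} and $H_0$ hold. Then
\begin{align*}
|E\phi-\alpha|\le\big(C_\alpha\,p^3\,b^{-29}\big)^p\,L_p^2 .
\end{align*}
If $p\le3$, the same bound holds for $\phi^S$.
\end{theorem}

The proof is in Section \ref{sec:proof}. The next two theorems show that the correction costs no power to first order, and that the order of the bound is the best possible.

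\begin{theorem}\label{thm:power}
For every $\varepsilon>0$ there is a $\delta>0$, depending only on $(\varepsilon,p,\alpha)$, with the following property. If the $Z_i$ are i.i.d.\ with any mean, Assumption \ref{ass} holds, $L_p\le\delta$ and $b\le\delta$, then $E|\phi-\phi^B|\le\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:power}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p>2$ and $\gamma>0$. There are positive constants $C_p$ and $c_{p,\gamma}$ with the following property. Let $\psi$ be any test based on $n\ge4$ real observations, and let $\beta(\theta)$ be its rejection probability when they are i.i.d.\ $N(\theta/\sqrt n,1)$. If $\beta''(0)\ge\gamma$, then for every $\ell\in[C_pn^{1-p/2},1]$ there is an i.i.d.\ mean zero law with $L_p\le\ell$ and
\begin{align*}
|E\psi-\alpha|\ge c_{p,\gamma}\,\ell^2 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
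\end{proof}

\subsection{Comments and discussion}

\textbf{Heuristics.} Ideal weights would have mean zero and $E\omega^k=1$ for all $k\ge2$, because $\omega Z$ would then have all the moments of a mean zero $Z$. No such weights exist, since $E\omega=0$ and $E\omega^2=1$ imply $E\omega^4\ge1+(E\omega^3)^2$. Fair signs supply the even moments. The operator $\cR$ supplies the missing odd ones, as it maps $v^k$ to one for odd $k\ge3$ and to zero otherwise.

A typical observation has influence $n^{-1/2}$ on $U/\sigma$, and $\cR$ extracts a third-order remainder. So one expects $R_{ij}$ to be of order $n^{-3}$ and $R$ of order $n^{-1}$. Apart from integrability, $\phi^S-R$ has expectation exactly $\alpha$. The size error comes from the rare samples on which $R$ has to be truncated.

\bigskip
\textbf{On the Interpolation.} The following identity takes the place of the Lindeberg interpolation.

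\begin{proposition}\label{pro:interp}
Let $F:\{-1,1\}^n\to\R$ satisfy $F(-\omega)=F(\omega)$. Then
\begin{align*}
F(1,\dots,1)=E^*F+\sum_{i<j}E^\circ\big[\cD_{\omega_i}\cD_{\omega_j}F\big].
\end{align*}
\end{proposition}
\begin{proof}
Let $E_\rho$ denote expectation under independent signs with mean $\rho$, and let $g(\rho)=E_\rho F$. Writing $F$ as a multilinear polynomial shows that $g$ is an even polynomial with $g''(\rho)=2\sum_{i<j}E_\rho[\cD_{\omega_i}\cD_{\omega_j}F]$. The claim is Taylor's formula $g(1)=g(0)+\int_0^1(1-\rho)g''(\rho)\,d\rho$.
\end{proof}

There is no first-order term because a quadratic form is even. This is why the sum runs over pairs and why $L_p$ appears squared.

\bigskip
\textbf{Rates.} Take i.i.d.\ mean zero data and a fixed $b$.
\begin{itemize}
\item If $\kappa_p$ is bounded, the size error is $O(n^{2-p})$ with no restriction on $d$.
\item Suppose the eigenvalues of $E[Z_1Z_1^T]$ are bounded away from zero and the individual coordinates are uniformly sub-Gaussian, as in \citet[Lemma 2.1]{Pouzo}. Then $\kappa_p=O(\sqrt d)$, and the error is $O(n^2(d/n)^p)$ for every $p$. It is smaller than every power of $n$ whenever $d\le n^{1-\varepsilon}$.
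\item If $\kappa_p\le\kappa\sqrt p$ for all $p$, we may take $p$ proportional to $n^{1/4}$. The error is then at most $n^2\exp(-an^{1/4})$ in every dimension, where $a>0$ depends on $(\alpha,b,\kappa)$.
\end{itemize}
With $b=1/\log n$, the bound in the first case is multiplied by a power of $\log n$, and Theorem \ref{thm:power} gives $E|\phi-\phi^B|\to0$.

\bigskip
\textbf{Optimality.} Theorem \ref{thm:lower} needs some condition on power, since the constant test has no size error. For $d=1$, the Gaussian local power of $\phi^B$ converges to that of the two-sided normal test, whose second derivative at zero is positive. Every test satisfies $|\beta'''|\le\sqrt6$ (Appendix \ref{app:lower}), and hence
\begin{align*}
\beta''(0)\ge\theta^{-2}\{\beta(\theta)+\beta(-\theta)-2\beta(0)\}-\theta,\qquad\theta>0 .
\end{align*}
So the curvature condition holds, with $\gamma$ depending only on $\alpha$, for every test whose local power is close enough to that limit. By Theorem \ref{thm:power} this includes $\phi$, for a small fixed $b$ and large $n$. Among such tests the smallest worst-case size error over $\{L_p\le\ell\}$ is therefore of exact order $\ell^2$, for $\ell$ in the stated range. Appending zero coordinates embeds the lower bound in any dimension.

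\section{An application to GMM confidence sets and specification tests}\label{sec:appl}

Let $X_1,\dots,X_n$ be independent. The model is correctly specified if some $\theta_0\in\Theta$ satisfies $Eg(X_i,\theta_0)=0$ for all $i$, where $g$ is a known function with values in $\R^d$. Let $W(\theta)$ be a positive semidefinite weighting matrix. It may be non-random, or computed by any method from an independent sample.

With $Z_i=W(\theta)^{1/2}g(X_i,\theta)$, the statistic $Q$ is $n$ times the GMM criterion at $\theta$. Write $\phi(\theta)$ for the corresponding corrected test. Draw one uniform variable $\mathcal U$ on $[0,1]$, independently of everything else, and invert the test as in \cite{SW}:
\begin{align*}
\mathcal S=\{\theta\in\Theta:\ \mathcal U>\phi(\theta)\}.
\end{align*}

\begin{theorem}\label{thm:gmm}
Suppose the model is correctly specified and the vectors $g(X_i,\theta_0)$ satisfy Assumption \ref{ass}, with Lyapunov ratio $L_p$. Let $\Delta=(C_\alpha p^3b^{-29})^pL_p^2$.
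\begin{enumerate}
\item[(i)] $|\PP(\theta_0\in\mathcal S)-(1-\alpha)|\le\Delta$.
\item[(ii)] The specification test that rejects when $\mathcal S$ is empty does so with (outer) probability at most $\alpha+\Delta$.
\item[(iii)] Suppose that $g(x,\theta)=g_0(x)-G\theta$ with $G$ known, that $\Theta$ is a Euclidean space, and that $W$ does not depend on $\theta$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $W^{1/2}G$, and let $Z_i=\Pi W^{1/2}g_0(X_i)$. Then $Q$ is the minimized GMM statistic, and $|E\phi-\alpha|\le\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition on the weighting matrix. In (i) and (iii) the $Z_i$ are a fixed linear transformation of the $g(X_i,\theta_0)$, so their Lyapunov ratio is at most $L_p$. If they all vanish almost surely, then $\phi=\alpha$. Otherwise Theorem \ref{thm:size} applies. Part (ii) follows from (i).
\end{proof}

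No identification or differentiability in $\theta$ is required. The test in (ii) may be conservative. Part (iii) covers linear covariance structure models with known means.

As an example, consider a conditional moment restriction with a scalar residual $e_i(\theta)$ and instruments $q_i\in\R^d$, so that $g(X_i,\theta)=e_i(\theta)q_i$. Given the instruments, suppose that the $e_i(\theta_0)$ are independent with mean zero, variance at least $\underline\sigma^2>0$ and $p$-th absolute moment at most $M$. Let $\lambda=\max_iq_i^T(\sum_kq_kq_k^T)^{+}q_i$ be the largest leverage. Since $(u^Tq_i)^2\le\lambda\sum_k(u^Tq_k)^2$, the conditional Lyapunov ratio satisfies
\begin{align*}
L_p^2\le M^2\,\underline\sigma^{-2p}\,\lambda^{p-2}.
\end{align*}
If $\lambda=O(d/n)$ and $b$ is fixed, the conditional coverage error is $O((d/n)^{p-2})$. The residuals may be skewed and heteroskedastic, and $W$ may depend on the instruments.

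\section{Proof of Theorem \ref{thm:size}}\label{sec:proof}

The lemmas of this section are proved in Appendix \ref{app:lemmas}. By scale invariance we assume $\|\Omega\|_F=1$.

The scale $\sigma$ may be close to zero, so $R$ need not be integrable. We therefore compare $\phi$ with an infeasible test that uses a regularized scale. Let
\begin{align*}
\xi_k^2=Z_k^T\Omega Z_k,\qquad V=\sum_k\xi_k^2,\qquad \Lambda^2=1+V+\sigma^2 .
\end{align*}
Subscripts on $\sigma$, $V$ and $\Lambda$ indicate deleted observations. Fix a smooth, strictly positive function $\chi$ on $[0,1]$ such that $\chi(r)\ge\sqrt r$, with equality for $r\ge1/100$. Put
\begin{align*}
\tilde\sigma=\Lambda\,\chi(\sigma^2/\Lambda^2).
\end{align*}
This is a smooth, positive function of the data. It is at least $\sigma$ and is invariant under sign changes. Define $\tilde c$, $\tilde\phi^S$, $\tilde f_{ij}$, $\tilde R$ and $\tilde\phi$ as in (\ref{eq:smooth})--(\ref{eq:test}), with $\tilde\sigma$ in place of $\sigma$ and with $\tilde R_{ij}=\cR_v\cR_w\tilde f_{ij}$ for every pair.

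\begin{lemma}\label{lem:good}
Outside an event of probability at most $9(32p)^pL_p^2$, we have $\phi=\tilde\phi$ and $\phi^S=\tilde\phi^S$.
\end{lemma}

Apply Proposition \ref{pro:interp} to $F(\omega)=\tilde\phi^S(\omega_1Z_1,\dots,\omega_nZ_n)$. Both $\tilde\sigma$ and $\tilde c$ are invariant under sign changes, so $F(\omega)=\Psi(U^*/\tilde\sigma-\tilde c)$. Thus $F$ is even and $E^*F=\alpha$, which gives $\tilde\phi^S=\alpha+\sum_{i<j}\cD_v\cD_w\tilde f_{ij}$. Subtracting $\tilde R$, we obtain
\begin{align}\label{eq:exact}
\tilde\phi^S-\tilde R=\alpha+\sum_{i<j}\big(\cL_v\cD_w+\cD_v\cL_w-\cL_v\cL_w\big)\tilde f_{ij}.
\end{align}

To bound these terms, define for $i\ne j$
\begin{align*}
u_{i|j}^2=\xi_i^2+\sum_{k\ne i,j}h_{ik}^2,\qquad y_{i|j}=\sum_{k\ne i,j}h_{ik},\qquad t_{i|j}=1+\frac{|y_{i|j}|}{u_{i|j}},
\end{align*}
\begin{align*}
s_{i|j}=\frac{u_{i|j}}{\Lambda_{ij}},\qquad x_{i|j}=t_{i|j}\,s_{i|j},\qquad m_{ij}=x_{i|j}\,x_{j|i}+\frac{|h_{ij}|}{\Lambda_{ij}} .
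\end{align*}
The number $x_{i|j}$ measures the influence of observation $i$, and $m_{ij}$ measures the interaction of the pair. The next two lemmas hold for every sample.

\begin{lemma}\label{lem:pair}
There is a constant $K=C_\alpha b^{-28}\ge1$ such that:
\begin{enumerate}
\item[(i)] $\cL_v\cD_w\tilde f_{ij}$, $\cD_v\cL_w\tilde f_{ij}$, $\cL_v\cL_w\tilde f_{ij}$ and $\tilde R_{ij}$ are at most $Km_{ij}$ in absolute value.
\item[(ii)] If $m_{ij}\le1$, then $\ |\tilde R_{ij}|\le Km_{ij}\big\{(1\wedge x_{i|j}^2)(1\wedge x_{j|i}^2)+h_{ij}^2/\Lambda^2\big\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $\pi_{ij}=(1\wedge s_{i|j}^2)(1\wedge s_{j|i}^2)+h_{ij}^2/\Lambda^2$. Then $\sum_{i<j}\pi_{ij}\le45$.
\end{lemma}

The last lemma is the source of the squared Lyapunov ratio.

\begin{lemma}\label{lem:mom}
Let $M_{ij}=t_{i|j}^2\,t_{j|i}^2\,m_{ij}$. Then $\sum_{i<j}EM_{ij}^p\le(Cp^3)^pL_p^2$.
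\end{lemma}

Since $m_{ij}\le M_{ij}$, Lemmas \ref{lem:pair}(i) and \ref{lem:mom} show that every term in (\ref{eq:exact}) is integrable. The operator $\cL_v$ takes the derivative of a smooth function at the origin in the direction $Z_i$. A term containing $\cL_v$ is therefore linear in $Z_i$, with a coefficient that depends only on the other observations. By independence and $H_0$ it has mean zero. The same holds for $\cL_w$ and $Z_j$. Hence
\begin{align}\label{eq:unbiased}
E[\tilde\phi^S-\tilde R]=\alpha,\qquad\text{and so}\qquad |E\tilde\phi-\alpha|\le E(|\tilde R|-b)_+ .
\end{align}

Let $\delta=b/(45K)$. If $M_{ij}\le\delta$, then Lemma \ref{lem:pair}(ii) and the inequality $1\wedge x_{i|j}^2\le t_{i|j}^2(1\wedge s_{i|j}^2)$ give $|\tilde R_{ij}|\le KM_{ij}\pi_{ij}\le K\delta\pi_{ij}$. By Lemma \ref{lem:sum}, these pairs together contribute at most $b$ to $|\tilde R|$. For the other pairs we use Lemma \ref{lem:pair}(i). It follows that
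\begin{align*}
E(|\tilde R|-b)_+\le K\sum_{i<j}E\big[M_{ij}1\{M_{ij}>\delta\}\big]\le K\delta^{1-p}(Cp^3)^pL_p^2\le\Big(\frac{CKp^3}b\Big)^pL_p^2 .
\end{align*}
Together with (\ref{eq:unbiased}) and Lemma \ref{lem:good}, this proves the bound for $\phi$.

Finally, Lemma \ref{lem:pair} gives $|\tilde R_{ij}|\le K(m_{ij}\wedge m_{ij}^3)$, which is at most $KM_{ij}^p$ when $p\le3$. By (\ref{eq:unbiased}), $|E\tilde\phi^S-\alpha|\le E|\tilde R|\le K(Cp^3)^pL_p^2$. Lemma \ref{lem:good} then gives the bound for $\phi^S$. \qed

\section{Discussion}\label{sec:disc}

\textbf{Scope of the Results.} Theorem \ref{thm:size} concerns the rejection probability of a test. It says nothing about the Kolmogorov distance between the laws of $Q^*$ and $Q$. The test is randomized, although in the setting of Theorem \ref{thm:power} the randomization affects the decision with vanishing probability. We treat the bootstrap expectations as exact and do not analyze simulation error.

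A weighting matrix estimated from the tested observations is not covered. When a parameter is estimated, our two-sided size bound applies only to the linear case of Theorem \ref{thm:gmm}(iii).

\bigskip
\textbf{Choice of the Smoothing Parameter.} We have not tried to optimize the exponent $29$. A small fixed $b$ attains the optimal order $L_p^2$ with an arbitrarily small loss of asymptotic power. Letting $b\to0$ removes that loss and multiplies the bound by a factor that can diverge arbitrarily slowly. We do not know whether a diverging factor is necessary.

\appendix

\section{Proofs of the Lemmas in Section \ref{sec:proof}}\label{app:lemmas}

\subsection{Supplementary Lemmas}

\begin{lemma}\label{lem:psi}
Let $ET^2\le1$ and let $c$ solve $E\Psi(T-c)=\alpha$. Then $|c|\le C_\alpha$ and $E\Psi'(T-c)\ge b/C_\alpha$. Moreover, $|\Psi^{(r)}(x-c)|\le C_\alpha b^{-r}(1+|x|)^{-r}$ for all $x$ and $1\le r\le6$.
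\end{lemma}
\begin{proof}
Let $\zeta$ be a standard Cauchy variable independent of $T$. The equation for $c$ reads
\begin{align}\label{eq:cauchy}
\PP(T-b\zeta>c)=\frac{\alpha-b}{1-2b}\in\Big[\frac\alpha2,\,1-\frac{1-\alpha}2\Big].
\end{align}
The variables $T-b\zeta$ are tight uniformly in $b$ and in the law of $T$, so $|c|\le C_\alpha$. The second claim follows from $\Psi'(x)\ge b/\{2\pi(1+x^2)\}$ and Jensen's inequality. The third follows from $|\Psi^{(r)}(x)|\le C(b+|x|)^{-r}$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\zeta_1,\dots,\zeta_n$ be independent, with $\sum_kE\zeta_k^2=1$ and $\sum_kE|\zeta_k|^p\le L$. With probability at least $1-(32p)^pL^2$, we have $\sum_{k\notin I}\zeta_k^2\ge1/4$ for all sets $I$ with $|I|\le3$.
\end{lemma}
\begin{proof}
Let $a=(4L)^{2/(p-2)}$ and $X_k=\zeta_k^2\wedge a$. Then $\sum EX_k\ge1-La^{1-p/2}=3/4$ and $\sum EX_k^2\le a$. Independent nonnegative variables satisfy $\PP(\sum X_k\le\sum EX_k-t)\le\exp\{-t^2/(2\sum EX_k^2)\}$ (\cite{Maurer}). Hence $\sum X_k>1/2$ except with probability $e^{-1/(32a)}$.

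If $a\le1/12$, deleting three terms lowers $\sum X_k$ by at most $1/4$. If $a>1/12$, then $2e^{-1/(32a)}>1$. In both cases the conclusion fails with probability at most $2e^{-1/(32a)}$. Since $e^{-x}\le(q/x)^q$ for $x,q>0$, this is at most $2\{32(p-2)a\}^{p-2}\le(32p)^pL^2$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:good}--\ref{lem:mom}}

\begin{proof}[Proof of Lemma \ref{lem:good}]
Let $\epsilon=(32p)^pL_p^2$. We have $\sum E\xi_k^2=1$, and $\sum E\xi_k^p\le L_p$ by Lemma \ref{lem:quad}. So Lemma \ref{lem:tail} gives $V_I\ge1/4$ for all $|I|\le2$, except with probability $\epsilon$.

Call $k$ \emph{bad} if $\sum_{l\notin I\cup\{k\}}h_{kl}^2<\xi_k^2/4$ for some $|I|\le2$. Condition on $Z_k$, with $\xi_k>0$. Apply Lemma \ref{lem:tail} to $\zeta_l=Z_k^TZ_l/\xi_k$, using an independent copy of $Z_k$ as the second factor when $l=k$. This gives $\PP(k\text{ is bad}\mid Z_k)\le\epsilon$. By Markov's inequality, $\sum_{k\text{ bad}}\xi_k^2\le1/8$ except with probability $8\epsilon$.

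When both conclusions hold, every $I$ with $|I|\le2$ satisfies
\begin{align*}
\sigma_I^2=\frac12\sum_{k\notin I}\ \sum_{l\notin I\cup\{k\}}h_{kl}^2\ge\frac{V_I-1/8}8\ge\frac{V_I}{16}\ge\frac{1+V_I}{80}.
\end{align*}
Thus $\sigma_I^2/\Lambda_I^2>1/100$. Taking $I$ empty gives $\phi^S=\tilde\phi^S$. By continuity and sign invariance, $f_{ij}=\tilde f_{ij}$ near each point of $\{-1,0,1\}^2$. Hence $R_{ij}=\tilde R_{ij}$ for all pairs, and $\phi=\tilde\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Fix the pair and write $f=\tilde f_{ij}$, $m=m_{ij}$ and $h=h_{ij}/\Lambda_{ij}$. Use the subscripts $1$ and $2$ for $i|j$ and $j|i$, so that $m=x_1x_2+|h|$.

\medskip
\textsc{Step 1. Derivatives of the statistic.} Give the pair the weights $(v,w)$ and the other observations signs $\omega_k$. Then $U/\Lambda_{ij}$ becomes
\begin{align*}
N=Y_0+vY_1+wY_2+vwh,
\end{align*}
where $Y_1=\sum_{k\ne i,j}\omega_kh_{ik}/\Lambda_{ij}$, $Y_2$ is its analog for $j$, and $Y_0$ does not depend on $(v,w)$. Let $S_1^2=\sum_{k\ne i,j}h_{ik}^2$, define $S_2$ likewise, and put
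\begin{align*}
z=\Lambda_{ij}^{-1}\Big(\sigma_{ij},\ vS_1,\ wS_2,\ vwh_{ij},\ \sqrt{1+V_{ij}},\ v\xi_i,\ w\xi_j\Big)\in\R^7,
\end{align*}
\begin{align*}
D=\|z\|=\big(1+v^2s_1^2+w^2s_2^2+v^2w^2h^2\big)^{1/2}.
\end{align*}
The statistic $U/\tilde\sigma$ becomes $\tau=NH(z)$, where $1/H(z)=\|z\|\,\chi\big(\sum_{k\le4}z_k^2/\|z\|^2\big)$. The function $H$ is smooth, positive and homogeneous of degree $-1$ on $\R^7\setminus\{0\}$. So $H\ge1/(CD)$, and its derivatives of order $r\le6$ are bounded by $CD^{-1-r}$.

For $0\le k,l\le3$ define
\begin{align*}
A_1=\frac{x_1+|wh|}D,\quad A_2=\frac{x_2+|vh|}D,\quad A_{12}=\frac{|h|}D,\quad B_{kl}=\sum_{r=0}^{k\wedge l}A_1^{k-r}A_2^{l-r}A_{12}^r .
\end{align*}
Within this range of indices, $B_{kl}B_{k'l'}\le CB_{k+k',\,l+l'}$. The vector $z$ is affine in each of $v$ and $w$, and
\begin{align*}
\|\partial_vz\|\le DA_1,\qquad\|\partial_wz\|\le DA_2,\qquad\|\partial_v\partial_wz\|=DA_{12}.
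\end{align*}
The chain rule therefore gives $|\partial_v^k\partial_w^lH(z)|\le CB_{kl}/D$. The function $N$ is also affine in each variable. Its derivatives obey the same three bounds up to the factor $\Xi=1+|Y_1|/x_1+|Y_2|/x_2$, and $|N|/D\le C|\tau|$. By Leibniz's rule,
\begin{align}\label{eq:dtau}
|\partial_v^k\partial_w^l\tau|\le C\,\Xi\,(1+|\tau|)\,B_{kl}.
\end{align}
Under independent signs with mean $\rho\in[0,1]$, $Y_1$ has mean $\rho y_1/\Lambda_{ij}$. By Hoeffding's inequality it is sub-Gaussian about its mean with scale $s_1$. Since $x_1=s_1+|y_1|/\Lambda_{ij}$, and likewise for $Y_2$, we have $E^*\Xi^6\le C$ and $E^\circ\Xi^6\le C$.

\medskip
\textsc{Step 2. Derivatives of the critical value and of $f$.} We show by induction on $q=k+l\ge1$ that
\begin{align}\label{eq:dc}
|\partial_v^k\partial_w^l\tilde c|\le C_\alpha b^{-(5q-3)}B_{kl}.
\end{align}
By Fa\`a di Bruno's formula, $\partial_v^k\partial_w^l\Psi(\tau-\tilde c)$ is a sum of boundedly many terms. Each is $\Psi^{(r)}(\tau-\tilde c)$ times a product of $r$ derivatives of $\tau-\tilde c$ whose orders add up to $(k,l)$. Suppose (\ref{eq:dc}) holds for the orders appearing in such a term. The decay of $\Psi^{(r)}$ in Lemma \ref{lem:psi} cancels the powers of $1+|\tau|$ from (\ref{eq:dtau}), so the term is at most
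\begin{align}\label{eq:term}
C_\alpha\,b^{-r}\,b^{-(5q-3r)}\,\Xi^r\,B_{kl}=C_\alpha\,b^{-(5q-2r)}\,\Xi^r\,B_{kl}.
\end{align}

Now differentiate the equation $E^*\Psi(\tau(\omega_iv,\omega_jw)-\tilde c(v,w))=\alpha$. The signs $\omega_i,\omega_j$ do not affect the bounds. The terms with $r\ge2$ involve only lower orders, so they contribute at most $C_\alpha b^{-(5q-4)}B_{kl}$. The term with $r=1$ equals $-\partial_v^k\partial_w^l\tilde c\;E^*\Psi'$ plus a quantity bounded by $C_\alpha b^{-1}B_{kl}$. Since $E^*\Psi'\ge b/C_\alpha$, (\ref{eq:dc}) follows.

Thus (\ref{eq:term}) holds for all $r\ge1$. Taking $E^\circ$ and using $q\le6$,
\begin{align}\label{eq:df}
|\partial_v^k\partial_w^lf(v,w)|\le C_\alpha b^{-28}B_{kl}(v,w).
\end{align}
Below, $\precsim$ hides a factor $C_\alpha b^{-28}$. We use $|\cR g|\le\sup_{[-1,1]}|g'''|$ and $|\cD g|\le\sup_{[-1,1]}|g'|$.

\medskip
\textsc{Step 3. Part (ii).} Let $m\le1$, and note that $h_{ij}^2/\Lambda^2=h^2/(1+s_1^2+s_2^2+h^2)$.

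If $x_1,x_2\le1$, then $A_1A_2+A_{12}\le Cm$ on $[-1,1]^2$. So (\ref{eq:df}) with $k=l=3$ gives
\begin{align*}
|\tilde R_{ij}|\precsim m^3\le2m(x_1^2x_2^2+h^2)\le 8m\big(x_1^2x_2^2+h_{ij}^2/\Lambda^2\big).
\end{align*}
Otherwise we may assume $x_1>1$, and then $x_2\le m\le1$. We bound the two parts of $\tilde R_{ij}=\cD_v\cR_wf-\cL_v\cR_wf$ separately. Using $B_{03}$ at $v=\pm1$,
\begin{align*}
|\cD_v\cR_wf|\precsim\frac{(x_2+|h|)^3}{(1+s_1^2)^{3/2}}\le Cm\big(x_2^2+h_{ij}^2/\Lambda^2\big).
\end{align*}
Using $B_{13}$ at $v=0$,
\begin{align*}
|\cL_v\cR_wf|\precsim(x_1+|h|)x_2^3+x_2^2|h|\le2mx_2^2 .
\end{align*}
This proves (ii).

\medskip
\textsc{Step 4. Part (i).} We have $|\cL_v\cL_wf|\precsim B_{11}(0,0)=m$. If $x_2\le1$, then $|\cL_v\cD_wf|\precsim\sup_{|w|\le1}B_{11}(0,w)\le2m$. If $x_2>1$, then $|\cL_v\cD_wf|\precsim B_{10}(0,1)\le x_1+|h|\le m$. The term $\cD_v\cL_wf$ is symmetric. For $m\le1$ the bound on $\tilde R_{ij}$ follows from (ii). For $m>1$ it follows from these three bounds and $|\cD_v\cD_wf|\le1$.
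\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $a_{i|j}=1\wedge s_{i|j}^2$. Since $\Lambda_j^2=\Lambda_{ij}^2+u_{i|j}^2$, we have $a_{i|j}\le2u_{i|j}^2/\Lambda_j^2$. Also $\sum_{i\ne j}u_{i|j}^2=V_j+2\sigma_j^2\le2\Lambda_j^2$. Hence $\sum_{i\ne j}a_{i|j}\le4$ for every $j$.

Let $e_j=1-\Lambda_j^2/\Lambda^2$, so that $\sum_je_j\le2$. At most three indices have $e_j>1/2$, and the pairs containing one of them contribute at most $12$ to $\sum_{i<j}a_{i|j}a_{j|i}$. For any other pair, $a_{i|j}\le4u_{i|j}^2/\Lambda^2\le4e_i$ and likewise $a_{j|i}\le4e_j$. These pairs contribute at most $32$. Finally, $\sum_{i<j}h_{ij}^2\le\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Fix the pair, and again use the subscripts $1$ and $2$. Since $\Lambda_{ij}^2\ge1+V_{ij}$,
\begin{align*}
M_{ij}\le t_1^3t_2^3\Big(\frac{u_1u_2}{1+V_{ij}}+|h_{ij}|\Big).
\end{align*}

\textsc{Step 1. Removing $t_1$ and $t_2$.} Let $(Z_k')$ be an independent copy of the sample. Put
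\begin{align*}
\Gamma_{ij}=\Omega+\sum_{k\ne i,j}\big(Z_kZ_k^T+Z_k'Z_k'^T\big),\qquad \hat u_1^2=Z_i^T\Gamma_{ij}Z_i,
\end{align*}
\begin{align*}
y_1'=\sum_{k\ne i,j}Z_i^TZ_k',\qquad \hat t_1=1+\frac{|y_1-y_1'|}{\hat u_1},
\end{align*}
and define $\hat u_2$, $y_2'$ and $\hat t_2$ in the same way with $Z_j$. Given the original sample, $(y_1')^2$ and $\hat u_1^2-u_1^2$ have mean at most $\xi_i^2\le u_1^2$. The first of these bounds uses $H_0$. The same holds for the index $2$, and $\tr(\Gamma_{ij}\Omega)-1-V_{ij}$ is nonnegative with mean at most one.

By Markov's inequality, with conditional probability at least $1/2$ each of these five variables is at most ten times the stated bound. On that event $t_1\le5\hat t_1$, $t_2\le5\hat t_2$ and $\tr(\Gamma_{ij}\Omega)\le11(1+V_{ij})$. Therefore
\begin{align*}
EM_{ij}^p\le C^p\,E\big[(\hat t_1\hat t_2)^{3p}(J_{ij}+|h_{ij}|)^p\big],\qquad J_{ij}=\frac{\hat u_1\hat u_2}{\tr(\Gamma_{ij}\Omega)} .
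\end{align*}
For $k\ne i,j$, exchanging $Z_k$ and $Z_k'$ preserves the joint law and leaves $\hat u_1$, $\hat u_2$, $J_{ij}$ and $h_{ij}$ unchanged. It reverses the sign of the $k$-th summand of $y_1-y_1'$, and the squares of these summands add up to at most $2\hat u_1^2$. The same is true for the index $2$. Averaging over all such exchanges, the Cauchy--Schwarz and Khintchine inequalities bound the average of $(\hat t_1\hat t_2)^{3p}$ by $(Cp)^{3p}$. Hence
\begin{align}\label{eq:sym}
EM_{ij}^p\le(Cp^3)^p\big(EJ_{ij}^p+E|h_{ij}|^p\big).
\end{align}

\textsc{Step 2. Summing over pairs.} Conditioning on $Z_j$ and then using Lemma \ref{lem:quad},
\begin{align*}
\sum_j\sum_{i\ne j}E|h_{ij}|^p\le L_p\sum_jE\xi_j^p\le L_p^2 .
\end{align*}
Let $(Z_k'')$ be a third independent copy, and let $\Gamma=\Omega+\sum_{k=1}^n(Z_kZ_k^T+Z_k'Z_k'^T)$. The law of $J_{ij}$ is unchanged if $(Z_i,Z_j)$ is replaced by $(Z_i'',Z_j'')$. The matrix $\Gamma-\Gamma_{ij}$ is positive semidefinite and independent of $(\Gamma_{ij},Z_i'',Z_j'')$, and $E\tr\{(\Gamma-\Gamma_{ij})\Omega\}\le2$. With probability at least $1/2$ this trace is at most $4$, in which case $\tr(\Gamma\Omega)\le5\tr(\Gamma_{ij}\Omega)$. Thus
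\begin{align*}
EJ_{ij}^p\le2\cdot5^p\,E\,\frac{(Z_i''^T\Gamma Z_i'')^{p/2}\,(Z_j''^T\Gamma Z_j'')^{p/2}}{\{\tr(\Gamma\Omega)\}^p}.
\end{align*}
Given $\Gamma$, the two factors in the numerator are independent. Two applications of Lemma \ref{lem:quad} give $\sum_{i<j}EJ_{ij}^p\le2\cdot5^pL_p^2$. Inserting both sums in (\ref{eq:sym}) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

It suffices to take any sequence of designs with $b\to0$ and $L_p\to0$, and to find a subsequence along which $\phi-\phi^B\to0$ in probability. Since $L_p\ge n^{1-p/2}$, we have $n\to\infty$. Since $|\phi-\phi^S|\le b$, we may work with $\phi^S$.

Normalize $\|\Omega\|_F=1$, and let $\mu=EZ_1$, $\nu=n^2\|\mu\|^2$ and $\Sigma=\Omega-n\mu\mu^T$. Then $E\sigma^2\le1/2$, and
\begin{align}\label{eq:var}
EU=\frac{n-1}{2n}\,\nu,\qquad \operatorname{Var}U=(n-1)^2\mu^T\Sigma\mu+\frac{n-1}{2n}\|\Sigma\|_F^2\le\nu+1 .
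\end{align}
Let $\hat q$ be the $(1-\alpha)$-quantile of $U^*$, so that $\phi^B=1\{U>\hat q\}$.

If $\nu\to\infty$ along a subsequence, then $U/\sigma\to\infty$ in probability. Both $c$ and $\hat q/\sigma$ are bounded, by Lemma \ref{lem:psi} and Chebyshev's inequality. So both tests tend to one. We may therefore assume that $\nu$ is bounded, and then $\|\Sigma\|_F\to1$.

\medskip
\textsc{Step 1. Gaussian replacement.} We use Lindeberg's method, as do \cite{XZW} and \cite{Pouzo}. Let $r=p\wedge3$. By H\"older's inequality, $L_r\le L_p^{(r-2)/(p-2)}\to0$.

Consider $\sum_{i<j}X_i^TAX_j$ in two cases. In the first, $X_i=Z_i$ and $A=tI$. In the second, $X_i=(\omega_iZ_i,\omega_i'Z_i)$ for two independent sets of fair signs, and $A=\operatorname{diag}(tI,t'I)$. Here $t,t'$ are fixed, and constants in this step may depend on them and on $\sup\nu$. The matrix $\Omega_X=nE[X_1X_1^T]$ equals $\Omega$ or $\operatorname{diag}(\Omega,\Omega)$. In both cases
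\begin{align}\label{eq:lyap}
nE|u^T(X_1-EX_1)|^r\le CL_r(u^T\Omega_Xu)^{r/2},
\end{align}
and the same bound holds for a Gaussian vector with the mean and covariance of $X_1$.

Replace the $X_i$ by such Gaussian vectors one at a time. At step $i$ the statistic is affine in $X_i$ with slope $A\mathbb S_i$, where $\mathbb S_i$ is the sum of the other vectors. Since $|e^{\mathrm{i}x}-1-\mathrm{i}x+x^2/2|\le|x|^r$, the characteristic function changes in total by at most $CL_r\max_iE\|\Omega_X^{1/2}A\mathbb S_i\|^r$.

Rosenthal's inequality and (\ref{eq:lyap}) give $E|u^T(\mathbb S_i-E\mathbb S_i)|^r\le C(u^T\Omega_Xu)^{r/2}$. By Minkowski's inequality as in Lemma \ref{lem:quad}, and because $\|E\mathbb S_i\|\le\sqrt\nu$, the maximum above is bounded. So the total change tends to zero.

\medskip
\textsc{Step 2. Limits.} The Gaussian version of $U^*$ is a centered quadratic form with variance tending to $1/2$. Any weak limit of such forms has the law of $\lambda_0N_0+\sum_{k\ge1}\lambda_k(N_k^2-1)$, with independent standard normal $N_k$ (\cite{NP}). Their fourth moments are bounded, so the limit has variance $1/2$. Pass to a subsequence with such a limit, and let $F$ be its distribution function. One of the independent summands has a density whose support is a line or a half-line. Hence $F$ is continuous and has a unique $(1-\alpha)$-quantile $q$.

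By the second case of Step 1, two bootstrap replicates of $U^*$ converge jointly to independent variables with law $F$. Following \cite{Hoeffding52}, the first two moments of $E^*1\{U^*\le x\}$ then converge to $F(x)$ and $F(x)^2$. So the bootstrap distribution function converges to $F$ in probability. It follows that $\hat q\to q$ in probability and $\PP(\sigma>0)\to1$. By (\ref{eq:cauchy}) and $b\sigma\to0$, also $\sigma c\to q$ in probability.

A polynomial $P$ of degree two in Gaussian variables satisfies $\PP(|P-x|\le\eta)\le C\eta^{1/2}(\operatorname{Var}P)^{-1/4}$ for all $x$ (\cite{CW}). By (\ref{eq:var}) and the first case of Step 1, $U$ therefore has an atomless limit along a further subsequence. Consequently $|U-\sigma c|/(b\sigma)\to\infty$ in probability, and both $\phi^S$ and $\phi^B$ equal $1\{U>q\}+o_{\PP}(1)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

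Consider any $[0,1]$-valued function of at most $n$ independent $N(\theta/\sqrt n,1)$ variables. The $r$-th derivative in $\theta$ of its expectation is at most $\sqrt{r!}$ in absolute value. This follows by differentiating the density, since the $r$-th Hermite polynomial has second moment $r!$. In particular $\gamma\le\sqrt2$.

Let $A=30/\gamma$. For $0\le a\le\gamma/(16A)$, consider the mean zero law
\begin{align*}
P_a=\Big(1-\frac an\Big)N\Big(\frac{\theta(a)}{\sqrt n},1\Big)+\frac an\,\delta_{A\sqrt n},\qquad\theta(a)=-\frac{Aa}{1-a/n},
\end{align*}
where $\delta_x$ is the point mass at $x$. The rejection probability of $\psi$ under $P_a$ is
\begin{align*}
g(a)=\sum_{k=0}^nw_k(a)\,\beta_k(\theta(a)).
\end{align*}
Here the $w_k(a)$ are the binomial probabilities with parameters $(n,a/n)$. The function $\beta_k(\theta)$ is the rejection probability when $k$ randomly chosen observations equal $A\sqrt n$ and the others are $N(\theta/\sqrt n,1)$. Thus $\beta_0=\beta$ and $|\beta_k^{(r)}|\le\sqrt{r!}$.

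We have $\sum_k|w_k'|\le2$, $\sum_k|w_k''|\le4$ and $1-w_0\le a$. Also $|\theta|\le2Aa$, $A\le|\theta'|\le2A$ and $|\theta''|\le2A$. Hence
\begin{align*}
\sum_kw_k\beta_k''(\theta)\ge\gamma-2\sqrt6\,Aa-2\sqrt2\,a\ge\gamma-8Aa\ge\gamma/2,
\end{align*}
and therefore
\begin{align*}
g''&=(\theta')^2\sum_kw_k\beta_k''+\theta''\sum_kw_k\beta_k'+2\theta'\sum_kw_k'\beta_k'+\sum_kw_k''\beta_k\\
&\ge A^2\gamma/2-14A=A\ge1 .
\end{align*}

The second moment of $P_a$ is at least $1/2$. Its $p$-th absolute moment is at most $\bar m_p+aA^pn^{p/2-1}$, where $\bar m_p=E(|N(0,1)|+1)^p$. So
\begin{align*}
L_p\le2^{p/2}\big(\bar m_pn^{1-p/2}+aA^p\big).
\end{align*}
Take $C_p=2^{p/2+1}\bar m_p$ and $a_0=\ell\,\min\{2^{-p/2-1}A^{-p},\,\gamma/(16A)\}$. Then $L_p\le\ell$ for all $a\le a_0$. Since $g''\ge1$,
\begin{align*}
g(0)-2g(a_0/2)+g(a_0)\ge a_0^2/4 .
\end{align*}
One of these three rejection probabilities thus differs from $\alpha$ by at least $a_0^2/16=c_{p,\gamma}\ell^2$. \qed

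\end{document}
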